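# Range-Summable Hash Functions by Pairing: Subcubes for $k\le 7$, Intervals for Larger $k$

Claude

*Autonomous unpublished manuscript*

**Abstract**

A hash function is range-summable if its values can be added over a large range without visiting each point. For ranges that are subcubes of $\{0,1\}^n$, Calderbank, Gilbert, Levchenko, Muthukrishnan and Strauss state two theorems: a $k$-universal construction for every $k$, and a 5-universal construction with a seed of linear length.

We give short proofs of the second theorem in full and of the first for $2\le k\le 7$. We do not prove the first for $k\ge 8$, where we show that its original proof fails. For each fixed $k\ge 8$ we instead obtain its seed and time bounds, with exact independence, for ranges that are intervals of integers.

## 1 Introduction

Since Carter and Wegman [5], limited independence has been a standard substitute for full randomness in hashing. Data stream algorithms often need one thing more. A single update may name a whole range of keys, and the hash values in that range must then be added quickly [2, 7, 9].

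Put $S(n,r)=\sum_{i=0}^r\binom ni$. Calderbank *et al.* [3] state the following as their Theorems 3.1 and 4.1.

**Claim A.** Let $n>k$ and $r=\lceil\lg(k+1)\rceil-1$. Some $k$-universal binary hash function on $n$-bit strings has seed length $S(n,r)$, evaluation time $O(n^r)$, and bitwise range-sum time $O(rn^{2r-1})$.

**Claim B.** Some 5-universal binary hash function on $n$-bit strings has seed length $3n-2$, evaluation time $O(n\log n\log\log n)$, and bitwise range-sum time $O(n^3)$.

We set aside the degenerate cases $k=1$ and $n=1$. **This paper falls short of proving Claim A at full strength.** It establishes the following.

1. Claim B holds, and Claim A holds for $k\le7$. One classical identity replaces the seed sparsification of [3], and a leading-term argument replaces the case analysis in its appendix.

2. The proof of Claim A in [3] fails for $k\ge8$. Its key lemma has a five-variable counterexample, and the range-sum of its hash function is #P-hard. We neither prove nor refute that some other function satisfies the claim.

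3. For $k\ge8$, a one-line change to the Reed-Muller recursion gives the seed length and range-sum time of Claim A for *numeric* ranges, with evaluation time $O(n^{2r-2})$. For fixed $k$, a refinement meets all three bounds for these ranges.

Section 2 gives definitions and reviews earlier work. Sections 3 and 4 treat the two constructions, Section 5 explains the failure in degree three, and Section 6 concludes. The refinement is proved in the Appendix.

## 2 Definitions and Preliminaries

We identify $\{0,1\}^n$ with the integers in $[0,2^n)$ and write $\oplus$ for addition modulo 2. Operations on bits and array indices have unit cost, and adding $n$-bit integers costs $O(n)$. "Quadratic" means of degree at most 2 over $\mathbb F_2$.

**Universal Hashing.** Let $h:\{0,1\}^n\to\{0,1\}$ be determined by a uniformly random binary seed. It is *$k$-universal* if its values at any $k$ or fewer distinct points are independent and unbiased. By Fourier inversion, this holds exactly when $\bigoplus_{x\in X}h(x)$ is unbiased for every set $X$ with $1\le|X|\le k$. We say that $h$ has *order $r$* if it is $(2^{r+1}-1)$-universal. With $r$ as in Claim A, order $r$ implies $k$-universality.

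**Range-Sums.** A *bitwise* range-sum is the integer sum of $h$ over a subcube, that is, with some bits fixed and the others free. A *numeric* range-sum is the sum over an interval of integers. An interval is a disjoint union of $O(n)$ subcubes, so the bitwise property is the stronger one.

Capital letters denote prefix sums, as in $H(x)=\sum_{x'<x}h(x')$. A *query* at $x$ returns both $h(x)$ and $H(x)$. Two queries give any numeric range-sum.

**Earlier Work.** Range-summable functions that are 3-universal and 7-universal appear in [7] and [9]. Ehrenfeucht and Karpinski [6] showed that counting the zeros of a polynomial over $\mathbb F_2$ is easy in degree two and #P-complete in degree three. Lemma 3.2 and Proposition 5.2 below are their results, reproved here, and the case $k\le7$ of Claim A is classical. Claim B can also be derived from [6] and the dual BCH codes used in [1], given an irreducible polynomial of degree $n$. Our proof needs no extension field.

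For intervals, Naor and Reingold (see [8]) and Goldreich, Goldwasser and Nussboim [10] sample the total and then split it recursively. Meng *et al.* [12] prove $k$-wise independence for this method when every split has exactly the hypergeometric law. That law has probabilities such as $1/6$, which a bounded number of fair bits can only approximate. We know of no earlier exact construction with a binary seed for $k\ge8$.

Our interval construction combines known ideas. The recursion is Plotkin's [14]. Recursing both on the parities of adjacent pairs and on the values of the equal pairs is Peres's iteration of von Neumann's extractor [13], which we run backwards. Addressing a subsequence by rank is familiar from wavelet trees [11].

## 3 Reed-Muller Hash Functions

Pair each even point $2y$ with $2y+1$. Every binary function can then be written as
$$h(2y+z)=d(y)\oplus z\,b(y),\qquad z\in\{0,1\}.\tag{3.1}$$

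LEMMA 3.1. *If $b$ is $\lfloor k/2\rfloor$-universal, and $d$ is $k$-universal conditionally on $b$, then $h$ is $k$-universal.*

*Proof.* Let $1\le|X|\le k$, and let $Y$ be the set of $y$ for which $X$ contains exactly one of $2y$ and $2y+1$. If $Y\ne\emptyset$, condition on $b$. Then $\bigoplus_Xh$ is $\bigoplus_Yd$ plus a constant, so it is unbiased. If $Y=\emptyset$, then $X$ consists of at most $\lfloor k/2\rfloor$ pairs, and $\bigoplus_Xh$ is the sum of $b$ over these pairs, which is again unbiased. ∎

If $h$ is a uniformly random multilinear polynomial of degree at most $r$, then $d$ and $b$ are independent and uniform of degrees at most $r$ and $r-1$. By induction, starting from a single random bit when $n=0$ or $r=0$, this *Reed-Muller hash function* has order $r$. Its seed is its list of $S(n,r)$ coefficients.

**Bitwise Ranges.** Define the *signed sum* $W(h)=\sum_x(-1)^{h(x)}$.

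LEMMA 3.2. *A bitwise range-sum takes time $O(n^3)$ for a quadratic polynomial and $O(n)$ for an affine one.*

*Proof.* Substitute the fixed bits. If $m$ variables remain, the answer is $(2^m-W(h))/2$. Summing (3.1) over $z$ gives
$$W(h)=2\sum_{y:\ b(y)=0}(-1)^{d(y)},\tag{3.2}$$
where $b$ is affine. If $b\equiv1$, this is zero. If $b\equiv0$, recurse on $d$. Otherwise solve $b=0$ for one variable, substitute it into $d$, and recurse on the resulting quadratic.

There are at most $n$ steps. Each expands at most one product of two affine functions, in time $O(n^2)$. If $h$ is affine, then $b$ is always constant and each step takes constant time. ∎

THEOREM 3.1. *Claim A holds for $2\le k\le7$.*

*Proof.* Here $r\in\{1,2\}$. Evaluate the Reed-Muller hash function term by term, and sum it by Lemma 3.2. ∎

**Numeric Ranges.** The last algorithm works because a quadratic restricted to $\{b=0\}$ is again a quadratic on a cube. Higher degrees lack this property, so we build it into the definition.

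Let $a$ and $b$ be binary functions on $[0,M)$, with prefix sums $A$ and $B$. In (3.1), take
$$d(y)=a(\pi(y)),\qquad
\pi(y)=\begin{cases}y-B(y)&\text{if }b(y)=0,\\ M-1-B(y)&\text{if }b(y)=1.\end{cases}\tag{3.3}$$
The map $\pi$ sends the successive zeros of $b$ to $0,1,\dots$ and its successive ones to $M-1,M-2,\dots$. It is therefore a permutation, and it depends only on $b$.

LEMMA 3.3. *If $d(y)=a(y-B(y))$ whenever $b(y)=0$, then for all $y$ and $z$,*
$$H(2y+z)=B(y)+2A(y-B(y))+z\,d(y).$$

*Proof.* Among the pairs before $y$, the $B(y)$ pairs with $b=1$ contribute 1 each. The others contribute $2a(0),2a(1),\dots,2a(y-B(y)-1)$. If $z=1$, we also count $h(2y)=d(y)$. ∎

THEOREM 3.2. *Let $n>k\ge4$ and $r=\lceil\lg(k+1)\rceil-1$. There is a $k$-universal hash function with seed length $S(n,r)$, evaluation time $O(n^{2r-2})$, and numeric range-sum time $O(n^{2r-1})$.*

*Proof.* If $r=1$ or $n=0$, let $h_{n,r}$ be a random affine function. Otherwise define it by (3.1) and (3.3) from independent $a=h_{n-1,r}$ and $b=h_{n-1,r-1}$. Permuting the domain preserves universality, so Lemma 3.1 shows inductively that $h_{n,r}$ has order $r$. Its seed length is $S(n-1,r)+S(n-1,r-1)=S(n,r)$.

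An affine function can be queried in time $O(n)$. This is clear if it is constant. Otherwise let $m$ be the place value of its lowest variable. Each aligned block of length $2m$ has two constant halves with opposite values. Hence, with $\rho=x\bmod 2m$ and $v=h(x-\rho)$,
$$H(x)=(x-\rho)/2+v\min(\rho,m)+(1-v)\max(\rho-m,0).$$

In general, evaluating $h$ takes one query to $b$ and one evaluation of $a$. By Lemma 3.3, querying $h$ takes these and one query to $a$. Every call does $O(n)$ further work.

Let $Q_r$ be the largest total number of calls in a query of order $r$ on at most $n$ bits, so that $Q_1=1$. An evaluation on $j$ bits makes at most $j(Q_{r-1}+1)+1$ calls. A query amounts to one evaluation at each length. Thus, since $n\ge3$,
$$Q_r+1\le1+\sum_{j=0}^n\bigl(j(Q_{r-1}+1)+1\bigr)\le n^2(Q_{r-1}+1).$$
So $Q_r+1\le2n^{2r-2}$, and both time bounds follow. ∎

The Appendix removes the loss in evaluation time.

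PROPOSITION 3.1. *Fix $k\ge8$, with $r$ as above. For all $n>k$ there is a $k$-universal hash function with seed length $S(n,r)$ whose values and numeric range-sums both take time $O(n^r)$. The implied constant depends on $k$.*

## 4 Hankel Hash Functions

The Hankel hash function of [3] is
$$h(x)=c\oplus\bigoplus_iw_ix_i\oplus\bigoplus_{i<j}q_{i+j}x_ix_j,\qquad 0\le i,j<n.$$
Its seed $(c,w,q)$ has $1+n+(2n-3)=3n-2$ bits.

LEMMA 4.1. *The Hankel hash function is 5-universal.*

*Proof.* Let $1\le|X|\le5$. The sum $\bigoplus_Xh$ is linear in the seed, so it suffices to find a seed bit with coefficient 1. Either $c$ or some $w_i$ will do, unless $|X|$ is even and the vectors in $X$ sum to zero. In that case
$$X=\{x,\ x\oplus u,\ x\oplus v,\ x\oplus u\oplus v\}$$
with $u$ and $v$ distinct and nonzero. Let $i$ and $j$ be the highest nonzero positions of $u$ and $v$. Replacing $v$ by $u\oplus v$ if necessary, we have $i\ne j$. A monomial $x_lx_m$ sums over $X$ to $u_lv_m\oplus u_mv_l$, so the coefficient of $q_{i+j}$ is
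$$\bigoplus_{l\ne m,\ l+m=i+j}u_lv_m=u_iv_j=1,$$
because a nonzero term requires $l\le i$ and $m\le j$. ∎

The use of two extreme positions comes from [3]. Passing to the differences $u$ and $v$ removes the case analysis there.

**Evaluation.** As in [3], we use a convolution, but we compute it modulo 4. Over the integers,
$$\Bigl(\sum_ix_iT^i\Bigr)^2=\sum_ix_iT^{2i}+2\sum_{i<j}x_ix_jT^{i+j}.$$
The multiplier of $q_s$ in $h(x)$ is therefore the second-lowest bit of the coefficient of $T^s$. Cantor and Kaltofen [4] showed that polynomials of degree less than $n$ over any ring can be multiplied in $O(n\log n\log\log n)$ ring operations. Over $\mathbb Z/4\mathbb Z$, each operation takes constant time.

**Range-Sum.** The function $h$ is quadratic, so Lemma 3.2 applies. This completes the proof of Claim B.

THEOREM 4.1. *For $n\ge2$, the Hankel hash function is 5-universal, with seed length $3n-2$, evaluation time $O(n\log n\log\log n)$, and bitwise range-sum time $O(n^3)$.*

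## 5 The Obstruction in Degree Three

In [3], a polynomial is called *sparse* if its maximal monomials, ordered by inclusion of their variable sets, are pairwise disjoint. Lemma 3.4 of [3] asserts that a sequence of invertible affine substitutions makes any polynomial sparse. The proof of Claim A rests on that lemma.

PROPOSITION 5.1. *For $n\ge5$, no invertible affine substitution makes $f=x_1(x_2x_3\oplus x_4x_5)$ sparse.*

*Proof.* Such substitutions preserve the degree and the signed sum. A sparse cubic is a sum of functions on disjoint groups of at most three variables. Its signed sum is thus a product of numbers from $\{0,\pm2,\pm4,\pm6,\pm8\}$. But $W(f)=(16+4)2^{n-5}$ is a nonzero multiple of 5. ∎

No other polynomial-time algorithm works for this family unless $\mathrm{FP}=\#\mathrm P$.

PROPOSITION 5.2 ([6]). *Summing a cubic polynomial over its whole domain is #P-hard.*

*Proof.* Given a circuit of NAND gates, introduce a variable for each input and each gate. Write quadratic equations $f_1=\dots=f_m=0$ saying that every gate is correct and the output is 1. For $h(x,y)=\bigoplus_iy_if_i(x)$, summing over $y$ shows that $W(h)$ is $2^m$ times the number of satisfying inputs. ∎

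The whole domain is also an interval, so a change such as (3.3) is needed even for numeric ranges.

## 6 Conclusion

Pairing adjacent points gives a short proof of Claim A for $k\le7$, and a leading-term argument then gives Claim B. For $k\ge8$, re-indexing the pairs by rank gives exact $k$-universality with efficient sums over intervals.

**Future Work.** Bitwise range-summation for $k\ge8$ remains unresolved here, even in arbitrary polynomial time. Our permutation maps the zeros of $b$ in an interval to an interval, but has no corresponding property for subcubes. For the same reason, our construction does not provide the ranges in every coordinate used in [2].

## Appendix

We prove Proposition 3.1. No other result depends on it. All constants may depend on $r$.

**An Auxiliary Function.** We use a variant of polynomial hashing. View $x$ as a polynomial $x(T)\in\mathbb F_2[T]$. For a fixed $K$, let
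$$\varphi(x)=\bigoplus_{e=0}^{K-1}L_e\bigl(x(T)^e\bigr),$$
where the $L_e$ are independent uniform linear functionals on polynomials of degree less than $Kn$. The seed has $O(n)$ bits, and evaluation takes time $O(n^2)$.

If $1\le|X|\le K$, the Vandermonde determinant over $\mathbb F_2(T)$ shows that $\sum_{x\in X}x(T)^e\ne0$ for some $e<K$. Hence $\varphi$ is $K$-universal.

When $K=7$, each power is a product of at most two of $x(T)$, $x(T^2)$ and $x(T^4)$. So $\varphi$ is then quadratic, and each of its coefficients is a sum of $O(1)$ seed bits.

**Order Two.** Write a quadratic $h$ as in (3.1). If $b$ is constant, set $a=d$ and $\ell=0$. Otherwise let $y_i$ be the lowest variable of $b$. Using $b$ as a coordinate in place of $y_i$, write $d$ uniquely as $a\oplus\ell b$, where $a$ is quadratic and $\ell$ is affine in the variables other than $y_i$. In both cases,
$$h=a\oplus(z\oplus\ell)\,b.$$
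Recursing on $a$ represents $h$ by a list of $O(n)$ affine functions. The list can be computed from the coefficients in time $O(n^3)$. Alternatively, drawing its entries uniformly in turn (with $\ell=0$ when $b$ is constant) produces a uniform quadratic from $S(n,2)$ bits.

Given the list, a query at $x$ takes time $O(n^2)$. For each $p$ with $x_p=1$, let $x^{(p)}$ be $x$ with bit $p$ cleared, and consider the subcube obtained by freeing the bits of $x^{(p)}$ below $p$. These subcubes partition $[0,x)$. The signed sum over one of them is found recursively by (3.2):

- If $z$ is fixed, then so are all remaining variables, and we evaluate at $x^{(p)}$.
- If $z$ is free and $b$ has no free variable, the sum is zero when $b(x^{(p)})=1$. Otherwise it is twice the signed sum of $a$ over its free variables.
- If $b$ has a free variable, then $y_i$ is free, and $b=0$ determines it. The sum is again twice that of $a$.

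This uses only the values of the listed functions at $x^{(p)}$. Each follows in constant time from its value at $x$, and all values at $x$ take time $O(n^2)$. Each subcube therefore costs a further $O(n)$.

We now have two families of order 2. The *fast* one is the uniform quadratic, with seed length $S(n,2)$ and query time $O(n^2)$. The *short* one is $\varphi$ with $K=7$, with seed length $O(n)$ and query time $O(n^3)$.

**Raising the Order.** Take independent functions $b_0,\dots,b_{n-1},\varphi$, where $b_j$ has order $r-1$ on $j$ bits and $\varphi$ has order $r$ on $n$ bits. Let $h_0(0)=\varphi(0)$. Define $h_{j+1}$ by (3.1), with $b=b_j$ and
$$d(y)=\begin{cases}h_j(y-B_j(y))&\text{if }b_j(y)=0,\\ \varphi(2^j+y)&\text{if }b_j(y)=1.\end{cases}$$

The function $h_j$ reads $\varphi$ only below $2^j$. So if $\varphi$ were fully random, Lemma 3.1 would show inductively that $h_n$ has order $r$. Once the $b_j$ are fixed, each value of $h_n$ is one value of $\varphi$ plus a constant. Hence order $r$ for $\varphi$ suffices.

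By Lemma 3.3, a query to $h_{j+1}$ needs one query to $b_j$, one query to $h_j$, and at most one value of $\varphi$. The seed length and query time of $h_n$ are thus the totals for the $b_j$, plus $O(n)$ bits and $O(n^3)$ time.

For $r=3$, take $b_{n-1}$ short and the others fast. For $r>3$, use the construction of order $r-1$ for every $b_j$, with $b_0$ a random bit. Since $\sum_{j<m}S(j,r-1)=S(m,r)-1$, induction on $r$ gives query time $O(n^r)$ and seed length at most
$$S(n-1,r)+O(n^{r-2}).$$
This is at most $S(n,r)$ for large $n$, because $S(n,r)-S(n-1,r)=\Theta(n^{r-1})$, and we pad the seed to that length. For the finitely many remaining $n$, use Theorem 3.2. ∎
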